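# Entropic Risk Is the Only Tractable Case of Consistent Risk-Aware Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of *consistent risk-aware planning*, in which every decision minimizes a risk measure of the cost still to come, given how later decisions are made. This is the problem that Monte Carlo tree search (MCTS) solves when the sample mean at each node is replaced by an empirical risk. For $A$ actions, a fixed horizon $H$, arbitrarily many states, and any sequence of Lipschitz law-invariant risk measures, we show that accuracy $\varepsilon$ takes $\tilde\Theta(A^H\varepsilon^{-2k})$ simulator queries, where $k\le H$ is an explicit integer. We have $k=1$ exactly for the entropic risk measure with its discount-adjusted parameter, a family that includes the mean. If no risk measure in the sequence is entropic, then $k=H$ and sparse sampling is optimal up to logarithms. The lower bound holds for every algorithm, even when the transition probabilities are known. For a fixed risk measure other than the mean, discounting does not remove the exponential dependence on $H$.

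## 1 Introduction

Tree search chooses actions in a Markov decision process (MDP) by simulating the future of the current state. Sparse sampling (Kearns et al., 2002) showed that the cost need not depend on the number of states: about $(A/\varepsilon^2)^H$ queries suffice. MCTS (Kocsis & Szepesvári, 2006) allocates simulations adaptively. For expected costs, the exponent $2H$ is known to be avoidable, since multilevel Monte Carlo brings it arbitrarily close to $2$ at any fixed horizon (Syed & Wang, 2023).

Santos et al. (2026) recently extended MCTS to the entropic risk measure (ERM). Their algorithm stores the sampled costs-to-go of each action and ranks actions by the empirical ERM of these samples, using parameter $\beta\gamma^h$ at depth $h$. They prove an $O(n^{-1/2})$ rate after $n$ iterations, with constants that depend on the action gaps and the number of states. The same recipe can be run with any risk measure, such as conditional value-at-risk (CVaR) or mean–variance. It is also how risk-sensitive distributional reinforcement learning selects actions (Dabney et al., 2018). Its limit is the *consistent* policy of Strotz (1955), the standard solution concept for an agent who cannot bind its future decisions.

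Outside the entropic family, consistent policies can differ from those that are optimal at the root (Marthe et al., 2023). This does not say how hard they are to find. They are still defined by a backward induction, and each risk in that induction can be estimated from $O(\varepsilon^{-2})$ samples. It is therefore natural to ask whether the Monte Carlo rate extends beyond the ERM.

In this work, we show that it does not, and we compute the correct exponent for every sequence of Lipschitz risk measures. Outside the entropic case, a node can be nearly indifferent between two actions that its parent values very differently. The node then amplifies a difference of order $\varepsilon$ into one of order $1$. We show that these amplifications can be composed, and that no adaptive algorithm avoids paying for each of them.

Sec. 2 defines the problem. Sec. 3 gives two results about adjacent depths of the tree. Sec. 4 applies them recursively to obtain the main theorems, and Sec. 5 works out examples.

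**Contributions.** Our main contribution is the minimax rate $\tilde\Theta(A^H\varepsilon^{-2k})$, and in particular its lower bound (Theo. 1). For planners that start afresh at each step, the lower bound on the exponent needs no regularity assumption and holds at constant confidence (Theo. 2). Under discounting, the bound holds with constants independent of the horizon (Theo. 3). The upper bounds combine known techniques, which we credit in Appendix A.

## 2 Background

### 2.1 Markov decision processes

An MDP has a finite state space, actions $\{1,\dots,A\}$ with $A\ge2$, transition matrices $P^a$, an initial state $s_0$, a discount $\gamma\in(0,1]$ and a horizon $H$. Its costs $c_h(s,a)$ and $c_H(s)$ lie in $[-R,R]$.

A *law* is a finitely supported probability distribution on $\mathbb R$. Sums of laws denote mixtures, $[x]$ is the point mass at $x$, and $T_{c,g}\mu$ is the law of $c+gX$ when $X\sim\mu$. We write $\mathrm d$ for the sup-distance between distribution functions and $\mathrm{TV}$ for total variation.

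A randomized Markov policy $\pi$ has cost-to-go laws $Z^\pi_H(s)=[c_H(s)]$ and
$$Z^\pi_h(s,a)=T_{c_h(s,a),\gamma}\sum_{s'}P^a(s,s')Z^\pi_{h+1}(s'),\qquad Z^\pi_h(s)=\sum_a\pi_h(a\mid s)Z^\pi_h(s,a).$$

A *query* at $(h,s,a)$ returns $c_h(s,a)$, a sample $s'\sim P^a(s,\cdot)$, and also $c_H(s')$ if $h=H-1$. An *online planner* is called at a pair $(h,s)$, makes queries there or at pairs observed during the call, and returns an action. It keeps no memory between calls, so it induces a Markov policy.

### 2.2 Consistent risk-aware planning

A *risk measure* is a real function $\rho$ of laws with $\rho([0])=0$ and $\rho(T_{c,1}\mu)=c+\rho(\mu)$. We assume neither convexity nor monotonicity. For $\beta\in\mathbb R$, let $\mathrm{ERM}_\beta(\mu)=\beta^{-1}\ln\int e^{\beta x}d\mu$, where $\mathrm{ERM}_0$ is the mean. The agent uses a risk measure $\rho_h$ at depth $h\in\{0,\dots,H-1\}$.

**Assumption 1.** For every $D$ there is an $L$ such that $|\rho_h(\mu)-\rho_h(\nu)|\le L\,\mathrm d(\mu,\nu)$ for all $h$ and all laws $\mu,\nu$ on $[-D,D]$.

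Integration by parts shows that this holds for the ERM, CVaR, mean–variance, Lipschitz distortion measures, and optimized certainty equivalents with a finite loss function.

An action $a$ is *$\varepsilon$-greedy* for $\pi$ at $(h,s)$ if
$$\rho_h(Z^\pi_h(s,a))\le\min_b\rho_h(Z^\pi_h(s,b))+\varepsilon .$$
The policy is *$(\varepsilon,\delta)$-consistent* if, at every $(h,s)$, it plays an $\varepsilon$-greedy action with probability at least $1-\delta$. We say *$\varepsilon$-consistent* when $\delta=\varepsilon$. Backward induction always produces a $0$-consistent policy.

Let $N(\varepsilon,\delta)$ be the least $n$ such that some online planner, making at most $n$ queries per call, induces an $(\varepsilon,\delta)$-consistent policy in every MDP with the given $A,H,\gamma,R$.

The following observation connects this definition to MCTS (proof in Appendix B).

**Proposition 1.** *Run the algorithm of Santos et al. (2026) with the selection rule*
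$$\arg\min_a\Big\{\rho_h(\hat Z(s,a))-b_h\,n(s)^{1/4}n(s,a)^{-1/2}\Big\},\qquad b_h>0,$$
*where $\hat Z(s,a)$ is the empirical law of the stored costs and $n(\cdot)$ counts visits. Suppose Assumption 1 holds and the $0$-consistent policy $\pi$ is unique. Then almost surely, at every node, $\hat Z(s,a)\to Z_h^\pi(s,a)$ and the frequency of the action of $\pi$ tends to one.*

## 3 Risk-aware decisions at adjacent depths

Call a depth $h\le H-2$ *linked* if
$$\rho_h=\mathrm{ERM}_\beta\quad\text{and}\quad\rho_{h+1}=\mathrm{ERM}_{\gamma\beta}\quad\text{for some }\beta\in\mathbb R .$$
Cutting after every unlinked depth divides $\{0,\dots,H-1\}$ into
$$k=H-\#\{\text{linked depths}\}$$
*blocks*. Block $j$ starts at depth $h_j$ and has length $\ell_j$. Put $h_{k+1}=H$, $\gamma_j=\gamma^{\ell_j}$ and $\varrho_j=\rho_{h_j}$. The scaling identity of the ERM gives
$$\varrho_j(T_{c,\gamma^i}\mu)=c+\gamma^i\rho_{h_j+i}(\mu),\qquad 0\le i<\ell_j. \tag{1}$$

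### 3.1 Ties at unlinked depths

Call $\rho$ *continuous* if, for every $D$, it is uniformly continuous in total variation on the laws on $[-D,D]$. Assumption 1 implies continuity. At an unlinked depth, some tie for the child is not a tie for the parent (proof in Appendix C).

**Lemma 1.** *Suppose $h\le H-2$ is not linked and $\rho_h$ is continuous. Then there are laws $\omega,\omega',\nu$ and $\lambda\in(0,1)$ such that $\rho_{h+1}(\omega)=\rho_{h+1}(\omega')=0$ and*
$$\rho_h\big(T_{0,\gamma}(\lambda\omega+(1-\lambda)\nu)\big)\ne\rho_h\big(T_{0,\gamma}(\lambda\omega'+(1-\lambda)\nu)\big).$$

### 3.2 Multilevel estimation across linked depths

Within a block, all decisions optimize one expected utility. Consider an $\ell$-stage problem
$$\bar V_0(x)=\mathbb E[Y\mid x],\qquad \bar Q_m(x,a)=\mathbb E[\bar V_{m-1}(x')\mid x,a],\qquad \bar V_m(x)=\min_a\bar Q_m(x,a),$$
where $Y\in[0,1]$. A *draw* is one sample of $x'$ or of $Y$. The whole problem costs only one factor of the Monte Carlo rate (proof in Appendix D).

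**Lemma 2.** *Let $\eta\in(0,1/2]$ and let $q\ge\max\{2,\log_2A\}$ be an integer. There is an estimator of $\bar Q_\ell(x,a)$ with $L^q$ error at most $\eta$ that uses at most $C_\ell A^{\ell-1}q^{\ell+1}\eta^{-2}\ln^{2\ell}(1/\eta)$ draws. Which draws it makes does not depend on the observed values of $Y$.*

## 4 The sample complexity of risk-aware tree search

We now state our main result (full proof in Appendix E).

**Theorem 1.** *Fix $H$, $\gamma$ and risk measures satisfying Assumption 1. There are $R_0,\varepsilon_0>0$ such that, for each $R\ge R_0$, there is a $C$ for which*
$$\frac1{16}\,A^H\Big(\frac{\varepsilon_0}{\varepsilon}\Big)^{2k}\;\le\;N(\varepsilon,\varepsilon)\;\le\;C\,A^H\varepsilon^{-2k}\ln^{4H}\frac A\varepsilon$$
*for all $A\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

*The lower bound also holds for the number of terminal costs read by any algorithm that is given the rest of the MDP and must only return, with probability at least $2/3$, an action that is $\varepsilon$-greedy at the root for some $\varepsilon$-consistent policy.*

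*Proof sketch.* For the upper bound, block $j$ uses $\tilde O(A^{\ell_j}\varepsilon^{-2})$ rollouts of the planner for the later blocks. For the lower bound, each node at the start of a block receives a hidden bit. This bit changes the bias of its children's bits by $O(\varepsilon)$, along one hidden action sequence. Lemma 1 lets us choose costs so that every $\varepsilon$-consistent policy reveals the bit through its action, and so that this action matters to the parent. An information inequality then shows that each block dilutes the information per query by a factor $O(\varepsilon^2/A^{\ell_j})$. ∎

The exponent equals $2$ if and only if $\rho_h=\mathrm{ERM}_{\beta\gamma^h}$ for some $\beta\in\mathbb R$. For $\beta>0$ this is the setting of Santos et al. (2026). There, our planner is also $\varepsilon$-optimal at the root, with no dependence on gaps or on the number of states. If no $\rho_h$ is entropic, the rate is $(A/\varepsilon^2)^H$ up to logarithms, and the planner that attains it is a form of sparse sampling.

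The second part of Theo. 1 shows that memory, precomputation and knowledge of the dynamics do not help. For online planners, neither regularity nor a small failure probability is needed (proof in Appendix F).

**Theorem 2.** *Fix $H$, $\gamma$ and arbitrary risk measures $\rho_0,\dots,\rho_{H-1}$. There are $R_0,\varepsilon_1,\delta_0,c>0$ such that $N(\varepsilon,\delta_0)\ge c\,\varepsilon^{-2k}$ for all $R\ge R_0$, $A\ge2$ and $0<\varepsilon\le\varepsilon_1$.*

By Markov's inequality, the same exponent is necessary if we only ask that the *expected* excess risk of each action be at most $\varepsilon$.

For the mean and $\gamma<1$, the search can be truncated at a depth that does not depend on $H$ (Kearns et al., 2002). This property characterizes the mean (proof in Appendix G).

**Theorem 3.** *Let $\gamma<1$ and $\rho_h=\rho$ for all $h$. Suppose $\rho$ satisfies Assumption 1, always lies between the smallest and largest point of the support, and is not the mean. There are $R_0,\varepsilon_0>0$, independent of $H$, such that*
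$$N(\varepsilon,\varepsilon)\ge\tfrac1{16}\big(A\varepsilon_0^2/\varepsilon^2\big)^H$$
*for all $H\ge1$, $A\ge2$, $R\ge R_0$ and $0<\varepsilon\le\varepsilon_0$.*

Santos et al. (2026) ask how their node-wise approach compares in sample complexity with that of Hayes et al. (2023), which tracks accrued costs and optimizes one objective fixed at the root. We can compare the problems that these two approaches solve. An *optimized certainty equivalent* is a risk measure $\rho(\mu)=\min_t\{t+\int u(x-t)\,d\mu\}$, where $u:\mathbb R\to\mathbb R$ is convex and nondecreasing, $u(0)=0$ and $1\in\partial u(0)$. The next result is proved in Appendix H.

**Proposition 2.** *Let $\rho$ be an optimized certainty equivalent. With $\tilde O(A^H\varepsilon^{-2})$ queries, one can select a number $\hat t$ that defines a policy with the following properties. The policy remembers only $\hat t$ and the accrued cost, and it makes $\tilde O(A^H\varepsilon^{-2})$ queries per step. With probability at least $1-\varepsilon$ over $\hat t$, the risk of its total cost is within $\varepsilon$ of the optimum over all history-dependent policies.*

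For the ERM, both problems can therefore be solved with exponent $2$. For CVaR, the policy that is optimal at the root can be found with exponent $2$, while the consistent policy requires exponent $2H$.

## 5 Illustrative examples

Let $\gamma=1$ and let $\rho$ be the mean of the worst half of the outcomes. The laws $\omega=[0]$ and $\omega'=\frac12[0]+\frac12[-1]$ both have risk $0$. Mixed evenly with $\nu=[-1]$, they have risks $0$ and $-\frac12$. This is an instance of Lemma 1.

The table lists exponents given by Theo. 1, for $\beta\neq0$ and $\gamma<1$.

| Risk measure at depth $h$ | Exponent of $1/\varepsilon$ |
|---|---|
| Mean, or $\mathrm{ERM}_{\beta\gamma^h}$ | $2$ |
| $\mathrm{ERM}_{\beta\gamma^{h\bmod\ell}}$ | $2\lceil H/\ell\rceil$ |
| CVaR at the first $m<H$ depths, then the mean | $2(m+1)$ |
| $\mathrm{ERM}_\beta$ at every depth | $2H$ |
| CVaR or mean–variance at every depth | $2H$ |

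In particular, omitting the factor $\gamma^h$ from the entropic parameter raises the exponent from $2$ to $2H$.

## 6 Conclusion

Consistent risk-aware planning costs one factor of $A$ per depth and one factor of $\varepsilon^{-2}$ per block. The entropic schedule is thus the only one for which node-wise risk-aware search can attain the Monte Carlo rate in the worst case. We have not optimized the logarithms or the constant $C$, which is exponential in $|\beta|HR$ for the ERM. The optimal exponent for planners that have memory *and* may fail with constant probability at each state remains open.

## A Extended related work

### A.1 Risk-aware planning

Santos et al. (2026) build on the entropic Bellman equations of Hau et al. (2023). Essakine & Vernade (2026) give tight tabular bounds for the ERM. Chávez & Li (2026) study static risk objectives fixed at the root. Trinh et al. (2026) analyze MCTS for *nested* CVaR, where a child passes a scalar risk to its parent and not a law. Static, nested and consistent planning agree for the entropic schedule and differ in general. Our lower bounds concern consistent planning.

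### A.2 Time consistency

Consistent policies are studied by Basak & Chabakauri (2010) and Björk & Murgoci (2014), among others. The special role of the ERM is due to Kupper & Schachermayer (2009) and, in MDPs, to Marthe et al. (2023). Lemma 1 is a version of these characterizations for two risk measures, proved by the classical expected-utility argument. What is new here is that each failure of the characterization multiplies the sample complexity by $\varepsilon^{-2}$.

### A.3 Sampling bounds

Our planner uses sparse sampling between blocks, as Kearns et al. (2000) do for games. Lemma 2 is a high-moment version of recursive multilevel Monte Carlo (Giles, 2008; Beck et al., 2023; Syed & Wang, 2023; Şen et al., 2026). Prop. 2 combines it with the state augmentation of Bäuerle & Ott (2011). The induction step of Lemma 4 follows the simulation argument of Lee & Valiant (2021) for mixtures of coins. Related arguments appear in Braverman et al. (2016) and Ben-David & Blais (2020).

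## B Proof of Proposition 1

The empirical risks are bounded. At a node visited infinitely often, an action taken finitely often would have a bonus of order $n(s)^{1/4}$. An action taken infinitely often has bonus $o(n(s)^{1/4})$, so the former would eventually be preferred. Hence, almost surely, every action at every reachable node is taken infinitely often.

We show by downward induction on $h$ that the empirical law of all costs observed at a node $(h,s)$ converges to $Z^\pi_h(s)$. This is trivial at depth $H$. Suppose it holds for the children. The law of large numbers for the transitions gives $\hat Z(s,a)\to Z^\pi_h(s,a)$ in total variation, so the empirical risks converge.

By uniqueness of $\pi$, every action other than that of $\pi$ has a positive gap. Eventually, such an action is selected only when its bonus exceeds half its gap. It is therefore selected $O(n(s)^{1/2})$ times, which completes the induction. ∎

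## C Proof of Lemma 1

We use the theorem of Herstein & Milnor (1953). Let $\preceq$ be a complete preorder on a convex set. Suppose that, for all $\mu,\mu',\nu$:

1. the sets of $\lambda$ for which $\lambda\mu+(1-\lambda)\mu'\preceq\nu$, respectively $\succeq\nu$, are closed;
2. $\mu\sim\mu'$ implies $\frac12\mu+\frac12\nu\sim\frac12\mu'+\frac12\nu$.

Then $\preceq$ is represented by an affine function, which is unique up to increasing affine transformations.

Write $\rho=\rho_h$ and $\rho'=\rho_{h+1}$, and suppose the conclusion of the lemma fails. Translating all three laws shows that $\rho'(\mu)=\rho'(\mu')$ implies
$$\rho\big(T_{0,\gamma}(\lambda\mu+(1-\lambda)\nu)\big)=\rho\big(T_{0,\gamma}(\lambda\mu'+(1-\lambda)\nu)\big)$$
for all $\nu$ and $\lambda\in(0,1)$. By continuity, this also holds for $\lambda=1$. Taking $\lambda=1$ and $\mu'=[\rho'(\mu)]$ gives
$$\rho(T_{0,\gamma}\mu)=\gamma\rho'(\mu). \tag{2}$$

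The order induced by $\rho'$ therefore satisfies both conditions. Let $U$ represent it, and set $u(x)=U([x])$, normalized so that $u(0)=0$. Then $u$ is strictly increasing and $u(\rho'(\mu))=\int u\,d\mu$.

For each $c$, the affine function $U\circ T_{c,1}$ represents the same order. Hence $u(x+c)=a(c)u(x)+u(c)$ for some $a(c)>0$. Exchanging $x$ and $c$ gives $(a(c)-1)u(x)=(a(x)-1)u(c)$, so $a=1+\kappa u$ for a constant $\kappa$.

If $\kappa=0$, then $u$ is additive and monotone, hence linear. Otherwise $a$ is monotone and $a(x+c)=a(x)a(c)$, so $u(x)=(e^{bx}-1)/\kappa$. In both cases $\rho'=\mathrm{ERM}_b$ for some $b$. By (2), $\rho=\mathrm{ERM}_{b/\gamma}$. Thus $h$ is linked, a contradiction. ∎

## D Proof of Lemma 2

For independent centered variables and $q\ge2$, Rio (2009) gives
$$\Big\|\sum_iX_i\Big\|_q^2\le q\sum_i\|X_i\|_q^2. \tag{3}$$
We construct estimators $\hat V_{m,i}(x)$ and $\hat Q_{m,i}(x,a)$ whose $L^q$ error is at most $2^{-i}$ for every argument.

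Set $\hat V_{m,0}=0$. For $i\ge1$, let $\hat V_{0,i}$ be the average of $q4^i$ draws of $Y$, which suffices by (3). For $m,i\ge1$, put $J=i+1$ and $n_t=36qJ4^{J-t}$, and define
$$\hat Q_{m,i}(x,a)=\sum_{t=1}^J\frac1{n_t}\sum_{r=1}^{n_t}\Big(\hat V_{m-1,t}(x'_{t,r})-\hat V_{m-1,t-1}(x'_{t,r})\Big),\qquad \hat V_{m,i}(x)=\min_a\hat Q_{m,i+1}(x,a).$$
Each $x'_{t,r}$ is a fresh transition from $(x,a)$, and each recursive call uses fresh randomness.

*Error.* The mean of $\hat Q_{m,i}$ telescopes to $\mathbb E\hat V_{m-1,J}(x')$, so its bias is at most $2^{-J}$. A difference at level $t$ has $L^q$ norm at most $3\cdot2^{-t}$, and at most $6\cdot2^{-t}$ after centering. By (3),
$$\|\hat Q_{m,i}-\mathbb E\hat Q_{m,i}\|_q^2\le q\sum_{t=1}^J\frac{36\cdot4^{-t}}{n_t}=4^{-J}.$$
The error of $\hat Q_{m,i}$ is thus at most $2^{-i}$. The error of $\hat V_{m,i}$ is at most $A^{1/q}2^{-i-1}\le2^{-i}$.

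*Cost.* We output $\hat Q_{\ell,i_0}$ with $i_0=\lceil\log_2(1/\eta)\rceil$. All accuracy indices that occur are at most $I=i_0+2\ell$. Suppose $\hat V_{m-1,t}$ costs at most $c_{m-1}4^t$ draws, with $c_{m-1}\ge1$. Then $\hat Q_{m,i}$ costs at most
$$\sum_{t=1}^Jn_t\cdot\tfrac32c_{m-1}4^t\le216\,qI^2c_{m-1}4^i .$$
We may therefore take $c_0=q$ and $c_m=864AqI^2c_{m-1}$, which gives the stated bound. ∎

## E Proof of Theorem 1

### E.1 The upper bound

Let $L$ be the constant of Assumption 1 for $D=(H+1)R$. We define the planner from the last block to the first, and write $\pi$ for its policy. Let $n_j$ bound the queries per call at depths $h\ge h_j$, with $n_{k+1}=0$. By simulating itself, the planner can draw exactly from $Z^\pi_{h_{j+1}}(s')$ using at most $H(n_{j+1}+1)$ queries.

*Blocks of length one.* For each action, draw $n=\lceil2L^2\varepsilon^{-2}\ln(2A/\varepsilon)\rceil$ samples from $Z_h^\pi(s,a)$, and return the action of least empirical risk. An empirical law satisfies $\mathbb P[\mathrm d(\hat\mu,\mu)>x]\le2e^{-2nx^2}$ (Massart, 1990). Hence, with probability at least $1-\varepsilon$, all risks are estimated within $\varepsilon/2$, and the returned action is $\varepsilon$-greedy.

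*Longer blocks.* Here every $\rho_h$ is entropic. Write $Q^\pi_h(s,a)=\rho_h(Z^\pi_h(s,a))$ and $V^\pi_h(s)=\rho_h(Z^\pi_h(s))$. Let $Q^*_h(s,a)$ be the least risk attainable by choosing the remaining actions of the block freely and following $\pi$ afterwards. Let $V_h^*=\min_aQ_h^*$.

At a call $(h,s)$ with $\rho_h=\mathrm{ERM}_\beta$, augment the state with the discounted cost accrued since depth $h$. Let $z$ be the total cost-to-go, completed by a rollout of $\pi$ from depth $h_{j+1}$. Let $Y$ be $e^{\beta z}/\beta$ (or $z$ if $\beta=0$), rescaled to $[0,1]$ by an increasing affine map. Then $Q_h^*(s,a)$ is an increasing Lipschitz function of $\bar Q_{h_{j+1}-h}((s,0),a)$, with a constant depending only on $\beta$ and $D$.

Put $\eta=\varepsilon/(H(1+L))$. Apply Lemma 2 to each action, with $q=\lceil\log_2(A/\eta)\rceil$ and accuracy a small constant times $\eta$, and return the action with the least estimate. An error exceeds twice its $L^q$ bound with probability at most $2^{-q}\le\eta/A$. So, with probability at least $1-\eta$, the returned action satisfies
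$$Q^*_h(s,a)\le V^*_h(s)+\eta. \tag{4}$$

Let $\zeta_h=\max_{s,a}(Q_h^\pi-Q_h^*)(s,a)$. This is zero at the last depth of the block. The ERM of a mixture lies between the smallest and largest ERM of its components. Conditioning on (4) changes $Z^\pi_h(s)$ by at most $\eta$ in $\mathrm d$. Therefore
$$V^\pi_h\le V_h^*+\zeta_h+(1+L)\eta. \tag{5}$$
If $h-1$ is in the same block, then (1) and the tower property of the ERM give
$$Q^\pi_{h-1}(s,a)=c_{h-1}(s,a)+\gamma\rho_h\Big(\sum_{s'}P^a(s,s')[V^\pi_h(s')]\Big).$$
The same identity relates $Q^*$ and $V^*$. Since the ERM is monotone, $\zeta_{h-1}\le\zeta_h+(1+L)\eta$.

It follows that $\zeta_h+(1+L)\eta\le\varepsilon$ throughout the block. As $Q^*\le Q^\pi$, every action satisfying (4) is $\varepsilon$-greedy. When $k=1$, (5) also shows that $\pi$ is $\varepsilon$-optimal.

In both cases, $n_j\le C'A^{\ell_j}\varepsilon^{-2}\ln^{4\ell_j}(A/\varepsilon)\,(n_{j+1}+1)$. Multiplying over the blocks proves the upper bound.

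### E.2 The hard MDPs

**Quantities independent of $\varepsilon$.** For $j<k$, apply Lemma 1 at the last depth of block $j$. Call the resulting objects $\omega_{j+1},\omega'_{j+1},\nu_j,\lambda_j$. Set also $\lambda_k=1$, $\omega'_{k+1}=[1]$ and $\omega_{k+1}=\nu_k=[0]$. Define
$$G_j\mu=T_{0,\gamma_j}(\lambda_j\mu+(1-\lambda_j)\nu_j),\qquad\phi_j(\mu)=\varrho_j(G_j\mu).$$
By (1) and Lemma 1,
$$\sigma:=\tfrac12\min_{j\le k}|\phi_j(\omega_{j+1})-\phi_j(\omega'_{j+1})|>0 .$$
Let $2\le j\le k$ and let $\mu$ be any law. By the triangle inequality, we can choose $O_j(\mu)\in\{\omega_j,\omega_j'\}$ such that
$$\varrho_j(O_j(\mu))=0,\qquad|\phi_{j-1}(\mu)-\phi_{j-1}(O_j(\mu))|\ge\sigma. \tag{6}$$
Put $O_1(\mu)=[0]$. Because (6) holds for every $\mu$, the construction can be iterated.

Let $[-r,r]$ contain the supports of all the laws just chosen. Set $D_{k+1}=r$ and $D_j=D_{j+1}+\sup|\varrho_j|$, where the supremum is over laws on $[-D_{j+1},D_{j+1}]$. Every law constructed below at level $j$ is supported in $[-D_j,D_j]$. Let $L$ be the constant of Assumption 1 for $D=D_1$, and note that $2\sigma\le L$.

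Finally, put $e_{k+1}=0$, $e_j=\ell_j+\lambda_j(e_{j+1}+1)$, and fix any $\bar e\ge\max_je_j$. Define
$$\tau=\frac\sigma{4L},\qquad\varepsilon_0=\frac{\sigma^2}{128L(1+L\bar e)},\qquad R_0=\max\Big\{D,\frac r{\min_j\gamma_j}\Big\}.$$

**Biases and thresholds.** Given $\varepsilon\le\varepsilon_0$, let $g=2(1+L\bar e)\varepsilon$ and $\Delta=8g/\sigma$. Then $\tau/(2\Delta)=\varepsilon_0/\varepsilon\ge1$.

Start with $\mu^0_{k+1}=[0]$ and $\mu^1_{k+1}=[1]$. Suppose we have $\mu_{j+1}^0,\mu_{j+1}^1$ whose $\phi_j$-values differ by at least $\sigma$. Let
$$M_j(p)=G_j\big(p\mu^1_{j+1}+(1-p)\mu^0_{j+1}\big),\qquad f_j(p)=\varrho_j(M_j(p)).$$
The function $f_j$ is $L$-Lipschitz, so $|f_j(1-\tau)-f_j(\tau)|\ge\sigma/2$. Divide $[\tau,1-\tau]$ into $\lfloor\sigma/(4g)\rfloor$ equal intervals. One of them has endpoints $p_j^0,p_j^1$, in some order, with
$$f_j(p_j^0)-f_j(p^1_j)\ge2g,\qquad|p_j^0-p_j^1|\le\Delta .$$
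Set
$$t_j=\tfrac12\big(f_j(p_j^0)+f_j(p_j^1)\big),\qquad\mu_j^1=T_{-t_j,1}M_j(p_j^1),\qquad\mu_j^0=O_j(\mu_j^1).$$
By (6), the recursion continues down to $j=1$. By construction,
$$\varrho_j(\mu_j^1)\le-g,\qquad\varrho_j(\mu_j^0)=0,\qquad\varrho_j\big(T_{-t_j,1}M_j(p^0_j)\big)\ge g. \tag{7}$$

**The tree.** An *exit* of value $x$ is a state that costs $x$ immediately, whatever the action, and nothing afterwards. We define *$j$-nodes*, which are states at depth $h_j$. The root is a $1$-node, and the $(k+1)$-nodes are terminal states.

For $j\le k$, the states below a $j$-node record the actions taken in block $j$. A sequence of $\ell_j$ actions is a *plan*.

- A plan starting with action $1$ is *safe*. Its actions cost nothing, and it ends at an exit whose value has law $T_{0,1/\gamma_j}\mu_j^0$.
- The other $A_j=(A-1)A^{\ell_j-1}$ plans are *risky*. The first action costs $-t_j$ and the others cost nothing. With probability $1-\lambda_j$, the plan ends at an exit whose value has law $\nu_j$. Otherwise it ends at a uniformly random one of its own $B$ children, which are $(j+1)$-nodes.

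**The hidden types.** Each node has a type in $\{0,1\}$. At a $j$-node of type $0$, every risky plan has bias $p_j^0$. At a $j$-node of type $1$, one uniformly chosen risky plan is *special* and has bias $p_j^1$, while the others have bias $p_j^0$. The children of a plan receive independent Bernoulli types with that bias. The terminal cost of a $(k+1)$-node is its type.

The types are drawn once, producing a fixed MDP with costs in $[-R_0,R_0]$. Only its terminal costs depend on the types.

Call the MDP *typical* if, for every risky plan, the fraction of children of type $1$ is within $\varepsilon$ of the bias. There are at most $kA^HB^{k-1}$ risky plans. By Hoeffding's inequality, the MDP is atypical with probability at most $2kA^HB^{k-1}e^{-2B\varepsilon^2}$, for either root type. Choose $B$ so that this is at most $1/20$.

### E.3 Consistent policies reveal the types

**Lemma 3.** *Let $\pi$ be $\varepsilon$-consistent in a typical MDP, and let $v$ be a $j$-node of type $\theta$. Then $\mathrm d(Z^\pi_{h_j}(v),\mu_j^\theta)\le e_j\varepsilon$. If $j\le k$, every $\varepsilon$-greedy action at $v$ equals $1$ when $\theta=0$ and differs from $1$ when $\theta=1$.*

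*Proof.* We use downward induction on $j$. The case $j=k+1$ is immediate.

For a sequence $w$ of at most $\ell_j$ actions, let $W(w)$ be the law of the discounted cost from $v$ when $w$ is played and $\pi$ is followed afterwards. A safe plan has law $\mu_j^0$. By induction and typicality, a risky plan with bias $p$ has a law within $\xi:=\lambda_j(e_{j+1}+1)\varepsilon$ of $T_{-t_j,1}M_j(p)$.

Call a plan *best* if $\theta=0$ and it is safe, or if $\theta=1$ and it is special. Put $\varrho^*=\varrho_j(\mu_j^\theta)$. Best plans have laws within $\xi$ of $\mu_j^\theta$. By (7), every other plan $w$ satisfies
$$\varrho_j(W(w))\ge\varrho^*+g-L\bar e\varepsilon. \tag{8}$$
Inequality (8) also holds for any shorter nonempty $w$ that no best plan extends. Indeed, in that case $\ell_j>1$, so $\varrho_j$ is entropic, and $W(w)$ is a mixture of laws satisfying (8).

We claim that every prefix $w$ of a best plan satisfies
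$$\mathrm d(W(w),\mu_j^\theta)\le\xi+(\ell_j-|w|)\varepsilon .$$
This holds for $|w|=\ell_j$. Let $|w|<\ell_j$ and assume the claim for longer prefixes. Some action $b$ continues a best plan, and then $\varrho_j(W(wb))\le\varrho^*+L\bar e\varepsilon$. By (1), every $\varepsilon$-greedy action $a$ after $w$ satisfies
$$\varrho_j(W(wa))\le\varrho^*+L\bar e\varepsilon+\varepsilon<\varrho^*+g-L\bar e\varepsilon .$$
By (8), such an action continues a best plan. Since $\pi$ puts mass at least $1-\varepsilon$ on these actions, the claim holds for $w$. The case of the empty prefix gives both statements of the lemma. ∎

### E.4 The information in a query

For distributions on a finite set, let $\chi(P,Q)=\sum(P-Q)^2/(P+Q)$. This is an $f$-divergence, so it is jointly convex and obeys data processing. Cauchy–Schwarz and the standard comparison of Hellinger and Kullback–Leibler divergences give
$$2\,\mathrm{TV}(P,Q)^2\le\chi(P,Q)\le2\sum(\sqrt P-\sqrt Q)^2\le2\,\mathrm{KL}(P\|Q). \tag{9}$$

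**Lemma 4.** *Consider a randomized algorithm that adaptively reads a number $S$ of the terminal costs below a $j$-node. Let $P^\theta$ be the law of its output, and $\mathbb E^\theta$ the expectation, when the node has type $\theta$. Then $\chi(P^0,P^1)\le\kappa_j\mathbb E^0[S]$, where*
$$\kappa_{k+1}=2,\qquad\kappa_j=\frac{2\Delta^2}{\tau^2A_j}\kappa_{j+1}.$$

*Proof.* By convexity and data processing, we may assume that the algorithm is deterministic and outputs its transcript. For $j=k+1$, it either reads the single cost, so that $\chi\le2$ and $S\ge1$, or it does not, so that $\chi=0$.

Let $j\le k$, $p=p_j^0$ and $p'=p_j^1$. Let $P_w$ be the transcript law when plan $w$ is special. Then $P^1$ is the average of the $P_w$, so by (9) and convexity,
$$\chi(P^0,P^1)\le\frac2{A_j}\sum_w\mathrm{KL}(P^0\|P_w). \tag{10}$$

For a child $x$, let $P_x^\theta$ be the transcript law under $P^0$ given that $x$ has type $\theta$. Then $P^0=pP_x^1+(1-p)P_x^0\ge\tau(P_x^0+P_x^1)$. On the support of $P^0$, put $Y_x=(P_x^1-P_x^0)/P^0$. It follows that
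$$\mathbb E^0Y_x=0,\qquad|Y_x|\le1/\tau,\qquad\mathbb E^0Y_x^2\le\chi(P^0_x,P^1_x)/\tau .$$

A transcript occurs exactly when the terminal costs agree with the values it records. Under $P^0$ and under $P_w$, the subtrees of distinct children are independent, so the probability of a transcript is a product over children. The factor of a child $x$ is $bl_x^1+(1-b)l_x^0$. Here $b$ is the bias of its plan, and $l_x^\theta$ is the probability of agreement below $x$ given type $\theta$. In particular, $Y_x=(l_x^1-l_x^0)/(pl_x^1+(1-p)l_x^0)$, and
$$\frac{P_w}{P^0}=\prod_{x\text{ child of }w}\big(1+(p'-p)Y_x\big).$$
We have $|(p'-p)Y_x|\le\Delta/\tau\le1/2$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. Therefore
$$\mathrm{KL}(P^0\|P_w)\le\frac{\Delta^2}\tau\sum_{x\text{ child of }w}\chi(P_x^0,P_x^1). \tag{11}$$

Let $S_x$ count the reads below $x$. Under $P^0$, all costs outside the subtree of $x$ are independent of that subtree. They can thus be treated as the internal randomness of an algorithm that reads only below $x$. The induction hypothesis gives
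$$\chi(P_x^0,P_x^1)\le\kappa_{j+1}\mathbb E^0[S_x\mid x\text{ has type }0]\le\kappa_{j+1}\mathbb E^0[S_x]/\tau .$$
Substituting into (11) and (10), and using $\sum_xS_x\le S$, proves the lemma. ∎

### E.5 The lower bound

Take an algorithm as in the second part of the theorem that reads at most $n$ terminal costs. Guess that the root has type $0$ exactly when the algorithm returns action $1$. By Lemma 3, this guess is correct with probability at least $\frac{19}{20}\cdot\frac23>\frac58$ under either type. Hence $\mathrm{TV}(P^0,P^1)\ge1/4$.

By (9) and Lemma 4, $n\ge1/(8\kappa_1)$. Since $A_j\ge A^{\ell_j}/2$,
$$n\ge\frac1{16}\prod_{j=1}^k\frac{\tau^2A_j}{2\Delta^2}\ge\frac1{16}A^H\Big(\frac\tau{2\Delta}\Big)^{2k}=\frac1{16}A^H\Big(\frac{\varepsilon_0}\varepsilon\Big)^{2k}.$$
An $\varepsilon$-consistent online planner called at the root is such an algorithm, because $\varepsilon_0<1/3$ and each query reveals at most one terminal cost. ∎

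## F Proof of Theorem 2

**Case 1: some $\rho_h$ is not continuous.** There are $D,\varepsilon_1>0$ and laws $\mu,\mu'$ on $[-D,D]$, arbitrarily close in total variation, with $\rho_h(\mu')-\rho_h(\mu)>\varepsilon_1$. At a state of depth $h$, use exits to give action $1$ the law $\mu$ and all other actions the law $\mu'$. In a second MDP, exchange the two laws.

The $\varepsilon$-greedy sets of these MDPs are disjoint. The action laws of a planner with $n$ queries differ by at most $n\,\mathrm{TV}(\mu,\mu')$, which can be made smaller than $1/3$. Hence $N(\varepsilon,1/3)=\infty$ for $R\ge D/\gamma$.

**Case 2: every $\rho_h$ is continuous.** A continuous risk measure is bounded on the laws on $[-D,D]$, since the segment from $[0]$ to any such law can be divided into a fixed number of short steps. So $G_j,\phi_j,O_j,\sigma,D$ and $R_0$ are defined as in E.2. Choose $\delta_0\le1/3$ such that, on laws on $[-D,D]$, a change of at most $\delta_0$ in total variation changes each $\phi_j$ by at most $\sigma/4$. Let $\varepsilon\le\varepsilon_1:=\sigma/6$, and fix an $(\varepsilon,\delta_0)$-consistent planner with $n$ queries per call.

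We build a chain with one $j$-node for each $j\le k$. It is as in E.2, except that for $j<k$ all risky plans share the single $(j+1)$-node, and for $j=k$ they end in a Bernoulli$(p)$ terminal cost. Let $Z_j(p)$ be the cost law at the $j$-node under the planner, with $Z_{k+1}(p)=\mathrm{Bernoulli}(p)$. A call sees only descendants of its own state, so $Z_j(p)$ does not depend on the part of the MDP above the $j$-node. We may therefore choose the thresholds and safe laws from the bottom up.

By continuity, there is $\tau\in(0,1/2)$, independent of $\varepsilon$ and of the planner, such that $\phi_k(Z_{k+1}(\cdot))$ differs by at least $\sigma/2$ at the endpoints of $[\tau,1-\tau]$.

Suppose $\phi_j(Z_{j+1}(\cdot))$ differs by at least $\sigma/2$ at the endpoints of the current interval. Divide the interval into $\lfloor\sigma/(6\varepsilon)\rfloor$ equal parts. One part has endpoints $p^0,p^1$ with
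$$\phi_j(Z_{j+1}(p^0))-\phi_j(Z_{j+1}(p^1))\ge3\varepsilon .$$
Let $t_j$ be the midpoint of these two values. Put $\mu=T_{-t_j,1}G_jZ_{j+1}(p^1)$, and give the safe plans the law $O_j(\mu)$.

The risky actions now have risk at least $3\varepsilon/2$ at $p^0$ and at most $-3\varepsilon/2$ at $p^1$. The safe action has risk $0$. Consistency forces
$$\mathrm{TV}(Z_j(p^1),\mu)\le\delta_0,\qquad\mathrm{TV}(Z_j(p^0),O_j(\mu))\le\delta_0 .$$
If $j\ge2$, then by (6), $\phi_{j-1}(Z_j(\cdot))$ differs by at least $\sigma/2$ at $p^0$ and $p^1$. We continue with this subinterval.

After $k$ steps, $|p^0-p^1|\le(12\varepsilon/\sigma)^k$, and the two laws of the root action differ by at least $1-2\delta_0\ge1/3$ in total variation. Each query contributes at most $(p^0-p^1)^2/(\tau(1-\tau))$ to the Kullback–Leibler divergence between transcripts. Pinsker's inequality gives
$$n\ge\tfrac29\,\tau(1-\tau)\big(\sigma/(12\varepsilon)\big)^{2k}.\qquad∎$$

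## G Proof of Theorem 3

Since $\gamma<1$, the equality $\mathrm{ERM}_\beta=\mathrm{ERM}_{\gamma\beta}$ forces $\beta=0$. No depth is therefore linked, so $k=H$ and $\gamma_j=\gamma$. It remains to choose the constants of E.2 independently of $H$.

Use the same $\omega,\omega',\nu,\lambda$ for every $j<H$. Then $r$ and a positive lower bound for $\sigma$ can be fixed in advance. We have $e_H=2$ and $e_j=1+\lambda(e_{j+1}+1)$, so $\bar e=2/(1-\lambda)$ is admissible.

To bound the supports, let $I_{H+1}=[-r,r]$, and let $I_j$ be the smallest interval containing $[-r,r]$ and $\gamma I_{j+1}-t_j$. By induction, all cost laws from a $j$-node, as well as $\mu_j^0$ and $\mu_j^1$, are supported in $I_j$. The laws $M_j(p)$ are supported in $\gamma I_{j+1}$.

Since $\rho$ lies between the extremes of the support, $t_j\in\gamma I_{j+1}$. Both intervals defining $I_j$ therefore contain $0$, and $|I_j|\le\gamma|I_{j+1}|+2r$. All laws in the construction are thus supported in $[-D,D]$ with $D=2r/(1-\gamma)$.

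With this $D$, the constants $L$, $\varepsilon_0$ and $R_0$ do not depend on $H$, and E.3–E.5 apply unchanged. ∎

## H Proof of Proposition 2

Let $z$ be the total discounted cost and $D=(H+1)R$. The minimum defining $\rho$ is attained in $[-D,D]$ (Ben-Tal & Teboulle, 2007). The optimal risk is therefore $\min_{|t|\le D}F(t)$, where
$$F(t)=t+\min_\pi\mathbb E^\pi u(z-t)$$
and $\pi$ ranges over history-dependent policies. The function $F$ is Lipschitz on $[-D,D]$. After adding the accrued cost to the state and rescaling $u(z-t)$ to $[0,1]$, the inner minimum is the value of an $H$-stage problem of the kind in Lemma 2.

Fix $\eta>0$ and an $\eta$-grid of $[-D,D]$. The draws in Lemma 2 do not depend on the values of $Y$, so the same draws yield an estimate of $F(t)$ at every grid point. Take $q=O(\ln(A/\eta))$ large enough. By Markov's inequality and a union bound, all these estimates have error $O(\eta)$ with probability at least $1-\eta$. On this event, their minimizer $\hat t$ satisfies $F(\hat t)\le\min F+O(\eta)$.

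At each step, apply Lemma 2 afresh to the loss $u(z-\hat t)$, and play the action with the least estimate. Each step increases the expected loss by $O(\eta)$ over the optimum. The risk of the resulting policy is at most
$$\hat t+\mathbb E\,u(z-\hat t)\le F(\hat t)+O(H\eta).$$
Taking $\eta$ to be a small constant times $\varepsilon/H$ completes the proof. ∎
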